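\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{stix}
\usepackage{mathtools}
\usepackage[centertableaux]{ytableau}
\usepackage[hidelinks]{hyperref}

\newcommand{\UL}{\ensuremath{\ultriangle}} % upper left
\newcommand{\UR}{\ensuremath{\urtriangle}} % upper right
\newcommand{\DL}{\ensuremath{\lltriangle}} % lower left
\newcommand{\DR}{\ensuremath{\lrtriangle}} % lower right
\newcommand{\sol}{\ensuremath{\blacksquare}}
\newcommand{\mov}{\ensuremath{\boxdot}}
\newcommand{\tank}{\ensuremath{\conictaper}}
\newcommand{\goal}{\ensuremath{\oplus}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}

\begin{document}

\title{LaserTank with mirrors and solid blocks is NP-complete: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LaserTank with mirrors and solid blocks is NP-complete}
\institute{}
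\maketitle

\begin{abstract}
We give a short proof of the theorem of Alexandersson and Restadh that
\emph{LaserTank}, played with mirrors, solid blocks and a tank confined to one
column, is \NP-complete. The formula is written out along one row of the board,
and each variable is a sliding mirror. If movable blocks are also allowed, the
same proof gives \NP-completeness when a bound on the number of turns is given
in unary. A separate argument shows that with movable blocks and no such bound,
the game is \PSPACE-complete.
\end{abstract}

\section{Introduction}

\emph{LaserTank} is a computer puzzle from the 1990s in which a laser is used to
push blocks and mirrors around a grid. Many games of this kind are known to be
hard, \emph{Sokoban}~\cite{DZ} and \emph{Rush Hour}~\cite{FB} among them, and
Viglietta~\cite{V} has given general criteria for such results. Alexandersson
and Restadh~\cite{AR} added LaserTank to the list by a reduction from $3$-SAT.
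We know of no other proof of their theorem.

This note gives a simpler one. We use the rules of~\cite{AR}, which are recalled
in Section~\ref{sec:game}.

\begin{theorem}\label{thm:main}
The following problems are \NP-complete, both when the tank is confined to one
column and when it may turn and move in all four directions.
\begin{enumerate}
\item[(a)] Given a puzzle whose pieces, apart from the tank and the goal, are
mirrors and solid blocks, decide whether it is solvable.
\item[(b)] Given a puzzle that may also contain movable blocks, and an integer
$k$ in unary, decide whether it is solvable in at most $k$ turns.
\end{enumerate}
\end{theorem}

The reduction in~\cite{AR} assembles a circuit from four kinds of gadget. Here a
gadget with one sliding mirror does the work of the \texttt{literal} and
\texttt{switch} gadgets, and a row with one mirror per clause does the work of
the \texttt{three-or} and \texttt{and} gadgets. Only three kinds of shot have any
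effect, so it is easy to account for everything the player can do. We keep two
ideas from their reduction: literals run along rows and are turned down into the
columns of their clauses, and a conjunction is a line of fire that has to be
cleared.

The theorem is stated in~\cite{AR} without a bound on the number of turns. Its
proof of membership in \NP{} checks a solution in time polynomial in the board
size and the length of the solution, but does not bound that length, so it
applies to problem~(b). For problem~(a), the case singled out in the abstract
of~\cite{AR}, we supply the missing bound. There remains the game with movable
blocks and unlimited turns. It is \NP-hard by~(a). We do not prove that it is in
\NP, because that is false unless $\NP=\PSPACE$.

\begin{theorem}\label{thm:pspace}
With mirrors, solid blocks, movable blocks, a tank confined to one column and no
bound on the number of turns, deciding solvability is \PSPACE-complete.
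\end{theorem}

Theorem~\ref{thm:pspace} is proved last, in Section~\ref{sec:blocks}, and plays
no part in the proof of Theorem~\ref{thm:main}.

\subsection{Short background on 3-SAT}\label{sec:sat}

A \emph{clause} is a disjunction of \emph{literals}, each of which is
\emph{positive} (a variable $x$) or \emph{negative} ($\neg x$). An
\emph{expression} is a conjunction of clauses. Deciding whether an expression
with at most three literals per clause can be satisfied is the \NP-complete
problem $3$-SAT~\cite{Cook}.

Call an expression \emph{sorted} if it consists of clauses with only positive
literals, followed by clauses with only negative literals. This is the familiar
monotone form of SAT, see~\cite{Gold}. To sort an expression, take a new variable
$x'$ for each variable $x$, replace $\neg x$ by $x'$ everywhere, and then append
the clauses $(\neg x\vee\neg x')$. Satisfiability is unchanged: in one direction
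put $x'=\neg x$, and in the other note that $x'$ implies $\neg x$.

\section{LaserTank}\label{sec:game}

The board is a rectangle of $n$ tiles, which we regard as surrounded by solid
blocks. A tile is empty or holds one piece: a \emph{mirror} \UL, \UR, \DL{} or
\DR, a \emph{solid block} \sol, a \emph{movable block} \mov, the \emph{tank}
\tank, or the \emph{goal} \goal. Unless we say otherwise, the tank faces right,
and in each turn it either steps up or down to an empty tile or fires.

The laser passes through empty tiles, and turns by a right angle when it meets
the slanted side of a mirror. Anything else stops it. If it is stopped by a
movable block or by a short side of a mirror, it pushes that piece one tile
forward, provided that this tile is empty. The puzzle is solved when the laser
hits the goal.

\begin{example}\label{ex:small}
Below, a shot in the top row is turned downwards and pushes \UL{} one step. The
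tank then drives to the bottom row. A shot from there is turned upwards, is
turned to the right by \UL, and hits the goal.
\[
\ytableausetup{boxsize=1.1em}
\begin{ytableau}
\tank &      & \UR &       \\
      & \sol & \UL &       \\
      & \sol &     & \goal \\
      &      & \DR &       \\
\end{ytableau}
\quad\longrightarrow\quad
\begin{ytableau}
      &      & \UR &       \\
      & \sol &     &       \\
      & \sol & \UL & \goal \\
\tank &      & \DR &       \\
\end{ytableau}
\]
\end{example}

We now build a puzzle from a sorted expression $E$, see Fig.~\ref{fig:board}.
Write $E$ as a word, each clause being an opening bracket followed by its
literals. The board has three initial columns, then one column for each symbol
of the word, and a last column for the goal. In particular, every occurrence of
a variable has a column of its own. From top to bottom, the board consists of
one \texttt{variable} gadget for each variable of $E$, followed by the
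\texttt{formula} gadget.

\medskip\noindent
\textbf{The \texttt{variable} gadget} of $x$ consists of a \emph{push row}, one
row for each occurrence of $x$, and a \emph{fire row}, in this order. The
negative occurrences are placed \emph{above} the positive ones, and occurrences
of the same sign are listed in the order in which they appear in $E$. As in
Example~\ref{ex:small}, column~3 holds a \UR{} in the push row, a \DR{} in the
fire row, and a \UL, the \emph{slider}, in the first occurrence row. Each
occurrence has a \UR{} where its row meets its column.

\medskip\noindent
\textbf{The \texttt{formula} gadget} consists of the \emph{formula row} and a
spare row below it. The formula row has the goal in the last column, and a \UL{}
in the column of each bracket. We call these mirrors \emph{brackets} too.

\medskip
Column~2 is solid in the occurrence rows and in the spare row. The tank starts
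at the top of column~1, and all other tiles are empty.

\begin{figure}[!ht]
\[
\ytableausetup{boxsize=1.4em}
\begin{ytableau}
\none&\none&\none&\none&\none[(]&\none[x]&\none[y]&\none[(]&\none[x]&\none[z]&\none[(]&\none[\neg x]&\none[\neg y]&\none\\
\none        &\tank&    &\UR&   &   &   &   &   &   &   &   &   &     \\
\none[\neg x]&     &\sol&\UL&   &   &   &   &   &   &   &\UR&   &     \\
\none[x]     &     &\sol&   &   &\UR&   &   &   &   &   &   &   &     \\
\none[x]     &     &\sol&   &   &   &   &   &\UR&   &   &   &   &     \\
\none        &     &    &\DR&   &   &   &   &   &   &   &   &   &     \\
\none        &     &    &\UR&   &   &   &   &   &   &   &   &   &     \\
\none[\neg y]&     &\sol&\UL&   &   &   &   &   &   &   &   &\UR&     \\
\none[y]     &     &\sol&   &   &   &\UR&   &   &   &   &   &   &     \\
\none        &     &    &\DR&   &   &   &   &   &   &   &   &   &     \\
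\none        &     &    &\UR&   &   &   &   &   &   &   &   &   &     \\
\none[z]     &     &\sol&\UL&   &   &   &   &   &\UR&   &   &   &     \\
\none        &     &    &\DR&   &   &   &   &   &   &   &   &   &     \\
\none        &     &    &   &\UL&   &   &\UL&   &   &\UL&   &   &\goal\\
\none        &     &\sol&   &   &   &   &   &   &   &   &   &   &     \\
\end{ytableau}
\]
\caption{The whole puzzle for
$(x\vee y)\wedge(x\vee z)\wedge(\neg x\vee\neg y)$.}\label{fig:board}
\end{figure}

\subsection{The reduction}

A shot that is not stopped in column~2 is of one of three kinds.
\begin{enumerate}
\item A shot in a push row moves the slider one step down, unless it is already
in the last occurrence row of its gadget.
\item A shot in a fire row goes up to the slider, right along the row of the
occurrence at which the slider stands, and down the column of that occurrence.
If it meets a bracket in the formula row and the tile below is empty, the bracket
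\emph{drops} into the spare row. Otherwise nothing moves.
\item A shot in the formula row pushes the leftmost bracket of that row one step
to the right, if there is room. If the row has no bracket left, it hits the goal.
\end{enumerate}
These shots move only sliders, within their gadgets, and brackets, within the
last two rows. Hence the list remains valid throughout the game.

\begin{lemma}\label{lem:red}
The puzzle is solvable if and only if $E$ is satisfiable.
\end{lemma}
\begin{proof}
Given a satisfying assignment, choose a true occurrence in each clause. Treat the
clauses from left to right: push the bracket to the column of the chosen
occurrence, lower the slider to its row, and drop the bracket. The chosen
occurrences of a variable all have the same sign, so its slider never needs to
move up. Finally, shoot the goal.

Conversely, consider a solution. It drops every bracket. A bracket cannot drop in
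its initial column, and it cannot leave that column until all brackets to its
left have dropped. Thus the brackets drop from left to right, and each one drops
before reaching the initial tile of the next bracket, or the goal. In other
words, each bracket drops at an occurrence in its own clause. Call this
occurrence the \emph{witness} of the clause.

No variable has both a positive and a negative witness. Indeed, as $E$ is sorted,
the positive one would be used first, and from then on the slider would be below
the rows of all negative occurrences. We can therefore make all witnesses true,
and this satisfies $E$. \qed
\end{proof}

For membership in \NP{} we need solutions to be short. The next lemma holds for
both kinds of tank.

\begin{lemma}\label{lem:short}
A solvable puzzle with $n$ tiles and no movable blocks can be solved in at most
$4n^3$ turns.
\end{lemma}
\begin{proof}
A mirror can be pushed in only one horizontal and one vertical direction, so it
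never returns to a tile that it has left. A play therefore has fewer than $n^2$
pushes, and passes through at most $n^2$ arrangements of the mirrors. For each of
them, the tank has at most $4n$ choices of tile and direction. A shortest
solution never starts two turns from the same position. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
A shot can be simulated in $O(n)$ steps, since a laser that travels more than
$4n$ steps has repeated a tile and direction and will never stop. So (b) is in
\NP. By Lemma~\ref{lem:short}, (a) reduces to (b) with $k=4n^3$. Both sides of
our board have length linear in that of $E$, so by Section~\ref{sec:sat} and
Lemma~\ref{lem:red}, $3$-SAT reduces to (a). This proves the theorem for a tank
confined to one column.

For a tank that moves freely, only the last reduction needs a change. As
in~\cite{AR}, we fence the tank in with mirrors. Insert a row just above the
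formula row, empty except for a \UR{} in column~3. In the formula row, put \sol{}
in column~2 and \DL{} in column~3. A shot in the new row is now a shot of the
third kind. Every empty tile of column~2 has a \UR{} or a \DR{} on its right, and
none of the three kinds of shot moves these mirrors. So the tank stays in the
first two columns, where shots to the right act as before and all other shots hit
solid blocks. Lemma~\ref{lem:red} therefore still holds. \qed
\end{proof}

\subsection{Movable blocks and unlimited turns}\label{sec:blocks}

Unlike a mirror, a movable block can be pushed around in a cycle. We use this to
prove Theorem~\ref{thm:pspace}. A \emph{flip} changes the value of one variable.
Gopalan, Kolaitis, Maneva and Papadimitriou~\cite[Section~3.3]{GKMP} proved that
the following problem is \PSPACE-complete: given an expression with at most three
literals per clause and two satisfying assignments $s$ and $t$, decide whether
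some sequence of flips leads from $s$ to $t$ through satisfying assignments. In
our puzzle each clause holds on to a true literal and keeps it from being
flipped, much as a vertex holds on to an edge in the constraint logic of Hearn
and Demaine~\cite{HD}.

A \emph{room} is a square of tiles, empty except for one movable block. Some of
its rows and columns are \emph{lanes}. Lanes are directed clockwise: rows in the
upper half point right, columns in the right half point down, and so on. A
\emph{small} room has size $2\times2$ and four lanes, called top, right, bottom
and left. A \emph{large} room has size $11\times11$, and its lanes are the
odd-numbered rows and columns, three in each direction. A \emph{wire} is a
nonempty sequence of lanes.

\begin{lemma}\label{lem:wires}
Given rooms and wires, with no lane used twice and one wire distinguished, one
can build in polynomial time a puzzle in which the only shots with any effect are
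the following. The player may fire any wire. The laser then runs through its
lanes in order until it meets a block, and pushes that block unless it is on the
last tile of the lane. The goal is hit exactly when the distinguished wire is
fired and no block is met.
\end{lemma}
\begin{proof}
Place the rooms along a diagonal, five rows and columns apart. Extend each lane
backwards to an \emph{incoming ray}. Extend it forwards to an \emph{outgoing
ray}, which turns left on the first tile outside the room, turns right on the
next tile, and then goes straight. The rays of one room are disjoint, and rays of
different rooms meet only in crossings outside the rooms. Reserve one row for
each wire, below all rooms and horizontal rays. Surround the rooms and the bends
of the rays by disjoint nested rectangles, one for each lane, all extending below
the reserved rows. Put the tank's column two steps to the left of the outermost
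rectangle.

The path of a wire leaves the tank's column along its reserved row. To visit a
lane, it continues until it meets the rectangle of that lane, follows the
rectangle to the incoming ray, runs through the lane, and leaves along the
outgoing ray. The path ends on the tile just after its last lane, where we put
the goal if the wire is distinguished and a solid block otherwise. Paths meet
each other and themselves only in right-angle crossings, never at a bend. Put the
appropriate mirror on every bend, and make all tiles solid that are outside the
paths, the rooms and the tank's column. Lasers then follow the paths, so mirrors
are hit only on their slanted sides and never move. The tile after each lane in
use is occupied, so no block leaves its room. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pspace}]
A solution can be guessed turn by turn in polynomial space, so the problem is in
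\PSPACE{} by Savitch's theorem $\mathrm{NPSPACE}=\PSPACE$~\cite{Sav}.

For hardness, take an instance of the problem above. Add a variable $z$, false
in $s$, and a clause $(\neg z\vee\ell)$ for each literal $\ell$ that is true in
$t$. The question is now whether, starting from $s$, flips through satisfying
assignments can make $z$ true. Delete the clauses that contain a literal and its
negation, and repeat literals so that every clause has exactly three.

\emph{Rooms.} Each variable has a small room, and is \emph{true} when its block
is in the top row. Each clause has a large room, in which each of its three
literals owns one lane in each direction. Each such lane $\lambda$ has a small
room, its \emph{relay}, which belongs to the same literal. A relay is \emph{on}
when its block is in the top right corner.

\emph{Wires.} Each lane $\lambda$ of a large room and each literal has a wire:
\begin{itemize}
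\item for $\lambda$: the left lane of its relay, the bottom lane of its relay,
$\lambda$ itself, and the right lane of its relay;
\item for $x$: the bottom lane of the room of $x$, the top lanes of all relays of
the literal $x$, and the right lane of the room of $x$;
\item for $\neg x$: the top lane of the room of $x$, the top lanes of all relays
of $\neg x$, and the left lane of the room of $x$.
\end{itemize}
As an exception, the wire of the literal $z$, which has no relays, stops after
its first lane. It is the distinguished wire. Note that a shot on the wire of a
literal passes the first lane exactly when the literal is true, and a shot on the
wire of $\lambda$ reaches $\lambda$ exactly when the relay is on. In particular,
the goal can be hit exactly when $z$ is true.

Call a position \emph{tidy} if the relays of true literals are on, the blocks of
all other relays are in the bottom right corner, and the block of each clause is
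on the middle tile of a lane of a true literal. Such a tile lies on no other
lane. The puzzle starts in a tidy position that represents $s$.

\emph{A solution gives a sequence of flips.} We claim that at all times
\begin{enumerate}
\item[(i)] every relay that is on belongs to a true literal, and
\item[(ii)] the block of every clause lies on a lane whose relay is on.
\end{enumerate}
A relay is switched on only by the wire of its literal, which must then be true.
The literal can become false only by a push along the last lane of that wire, and
this lane cannot be reached while the relay is on. This gives~(i). Likewise, a
block is pushed along $\lambda$ only when the relay of $\lambda$ is on, and it is
still on $\lambda$ afterwards. The relay can be switched off only by a push along
its right lane, which cannot be reached while the block is on $\lambda$. This
gives~(ii). So the current assignment always satisfies every clause. A shot flips
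at most one variable, and $z$ is true when the goal is hit.

\emph{A sequence of flips gives a solution.} Suppose that the position is tidy,
and that the true literal $\ell\neq z$ can be made false with all clauses still
satisfied. The following steps perform this flip and end in a tidy position.
\begin{enumerate}
\item For each clause whose block is on a lane of $\ell$, choose a literal
$\ell'$ of the clause that is true after the flip. It is neither $\ell$ nor
$\neg\ell$, so it is true now and its relays are on. Push the block along its
lane until it meets the lane of $\ell'$ in the next clockwise direction, and then
along that lane to the middle tile.
\item The lanes owned by $\ell$ are now empty. Fire the wire of each one. This
moves the block of its relay to the bottom right corner.
\item Fire the wire of $\neg\ell$, after which the block of the variable is on
the first tile of the last lane of the wire of $\ell$. Fire the wire of $\ell$,
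which makes $\ell$ false.
\item Treat the relays of $\neg\ell$ in the reverse of their order on the wire of
$\neg\ell$. For the relay of $\lambda$, two shots on the wire of $\lambda$ bring
its block to the top left corner, and a shot on the wire of $\neg\ell$ switches
it on.
\end{enumerate}
We follow the given flips in this way until $z$ is true, and then shoot the goal.
\qed
\end{proof}

\end{document}
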